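# Instance-Optimal Differentially Private Confidence Limits for Extrema of Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how close a differentially private lower confidence limit can come to the largest of $k$ parameters. Fu, Xiang and Guo (2023) proved that a bias-corrected private bootstrap reaches its nominal level as the sample size grows with the parameter fixed. For $k$ independent subgroups with binary outcomes, we construct an $\varepsilon$-private limit that is valid in finite samples, uniformly in $k$, $\varepsilon$ and the parameter. At every mean vector bounded away from 0 and 1, its distance from the maximum is within a constant factor of that of an oracle. The oracle knows the empirical distribution of the means, and uses a constant fraction of the sample and a privacy budget of order $\varepsilon/\log\log k$. We prove that the factor $\log\log k$ is necessary. For general exponential families with bounded sufficient statistics, we also give a private bootstrap limit that is valid at every sample size, asymptotically exact, and asymptotically shortest among all valid limits.

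## 1 Introduction

A lower confidence limit should lie below its target with the prescribed probability, and it should lie as close to the target as possible. These two aims are hard to reconcile when the target is a maximum $\beta_{\max}=\max_j\beta_j$. The largest estimate is biased upward, by an amount that depends on unknown gaps between the parameters. A typical example is the response rate of the best subgroup in a clinical trial, where the records also require privacy protection.

Fu, Xiang and Guo (2023) treat this problem under differential privacy (DP). Their Theorem 2 states that a modified parametric bootstrap consistently estimates the law of $\sqrt n(\hat\beta^{priv}_{\max}-\beta_{\max})$. Hence the coverage of their limit tends to $1-\alpha$, which is the sense in which they call it efficient. The theorem fixes the parameter, its dimension and the privacy budget. It gives no finite-sample coverage and no comparison of length with other valid limits.

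In this paper, we strengthen both the validity and the efficiency conclusions. Our main result is a finite-sample oracle inequality that requires no condition on ties, gaps or the number of subgroups.

### 1.1 Related Literature

**Inference on Extrema.** The correction used by Fu, Xiang and Guo comes from Guo and He (2021). Without privacy, uniformly valid intervals for the winner or the extreme mean are given by Andrews, Kitagawa and McCloskey (2024), Zrnic and Fithian (2024), and Kim and Ramdas (2025). The closest adaptive result that we know is due to Shi and Barber (2026). Their two-sided Gaussian interval approaches the simultaneous interval for the plausible winners alone. A lower limit for $\beta_{\max}$ can be much closer than that benchmark, because it can pool nearly maximal coordinates. Data-dependent weighting at ties is studied asymptotically by Luedtke and van der Laan (2016) and Xu and Guo (2025).

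**Private Inference and Instance Optimality.** Ferrando, Wang and Sheldon (2022) study the private parametric bootstrap, and Awan and Wang (2025) obtain finite-sample validity by simulation. Optimal private tests and e-values for simple hypotheses are found by Canonne et al. (2019) and Jacobsen et al. (2026). Asi and Duchi (2020) and McMillan, Smith and Ullman (2022) study instance-optimal private estimation. Cai, Chakraborty and Vuursteen (2025) exhibit a privacy cost of adaptation in density estimation.

**Mixtures and Duality.** Our oracle is of the empirical Bayes type, as in Jiang and Zhang (2009). Kania, Wasserman and Balakrishnan (2025) study minimax tests for binomial mixtures under other null hypotheses. Our proofs borrow the following ideas:

- convex duality for testing bounds (Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019);
- zero counting for mixtures (Lindsay and Roeder, 1993);
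- offset empirical processes (Liang, Rakhlin and Sridharan, 2015);
- the binomial Stein equation (Ehm, 1991);
- packing lower bounds (Hardt and Talwar, 2010).

**Summary.** We know of no earlier lower limit for $\beta_{\max}$, private or not, that is proved to compete with such an oracle at every configuration of gaps.

### 1.2 Contribution

We (1) construct a private limit for the best subgroup mean with finite-sample coverage and an oracle inequality (Theorem 1); (2) show that its $\log\log k$ loss in privacy budget is unavoidable (Theorem 2); and (3) give a private bootstrap for general exponential families with finite-sample coverage and optimal asymptotic length (Theorem 3). Theorems 1 and 2 are the main results. Theorem 3 combines known devices and covers dependent coordinates.

## 2 Preliminaries

### 2.1 Extrema Parameter and Honest Limits

In the *subgroup model*, the records $x_{ij}\sim\mathrm{Bernoulli}(\beta_j)$, for $i\le n$ and $j\le k$, are independent. Each record belongs to one individual, and the subgroup sizes are public.

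A limit $L$ is *honest at level $1-\alpha$* if $P(L\le\beta_{\max})\ge1-\alpha$ at every parameter value. In the subgroup model, this means every $\beta\in[0,1]^k$. We call $\beta_{\max}-L$ the *excess*.

For a function $g$ on $\{0,\dots,m\}$, we write $E_ug$ for its mean under $\mathrm{Bin}(m,u)$. The number of trials is determined by the domain of $g$. We call $g$ $\lambda$-Lipschitz if $|g(y+1)-g(y)|\le\lambda$ for all $y$.

### 2.2 Differential Privacy

**Definition 1** (Differential privacy). A mechanism is $\varepsilon$-DP if replacing one record changes the probability of any output event by a factor of at most $e^\varepsilon$.

The sensitivity of a statistic is its largest change under such a replacement. We use the Laplace mechanism, composition, group privacy and the following result (Dwork and Roth, 2014, Theorem 3.23).

**Sparse Vector Theorem.** Let $S_1,S_2,\dots$ have sensitivity at most $\lambda$. Let $\xi_0\sim\mathrm{Lap}(2\lambda/\varepsilon)$ and $\xi_i\sim\mathrm{Lap}(4\lambda/\varepsilon)$ be independent. For a fixed threshold $\tau$, releasing the first $i$ with $S_i+\xi_i\le\tau+\xi_0$ is $\varepsilon$-DP.

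### 2.3 Oracle Benchmark

Given $\beta$, draw $k$ subgroup means with replacement from $\beta_1,\dots,\beta_k$, and then draw $m$ records from each subgroup. Let $P^*_\beta$ denote this experiment.

**Definition 2** (Oracle excess). The quantity $r^*(\beta;m,\lambda)$ is the infimum of those $r\ge0$ for which some $\lambda$-DP limit $L'$, honest at level $3/4$, satisfies
$$P^*_\beta(L'\ge\beta_{\max}-r)\ge1/2 .$$

The oracle may be designed for $\beta$. It knows the maximum, the gaps and their multiplicities, but it does not know which subgroup received which mean. The resample contains a maximal mean with probability at least $1-1/e$. Thus $r^*$ is no larger than the best attainable 90% quantile of the excess measured from the resample's own maximum.

## 3 Adaptive Private Confidence Limit for Extrema Parameter

Fix $\alpha,\kappa\in(0,1/4]$, and put
$$\eta=\alpha/7,\qquad I=[\kappa/2,1-\kappa],\qquad A=\lceil8/\kappa\rceil .$$
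The method uses a threshold $\tau$ and positive integers $R,B$. They depend only on $(\alpha,\kappa)$ and are chosen in that order in Appendix A. Let
$$m=\Big\lfloor\frac{n}{2R(A+1)}\Big\rfloor,\qquad b=(A+1)m .$$
The construction has three parts.

**Smoothed Counts:** Form $R$ disjoint batches of $2b$ records in each subgroup. Let $N_{jl}$ be the number of successes in batch $l$ of subgroup $j$. Given $N$ successes in a batch, the probability that its first half contains $z$ of them is
$$K(N,z)=\binom bz\binom b{N-z}\Big/\binom{2b}N .$$
For $g$ on $\{0,\dots,b\}$, put $Kg(N)=\sum_zK(N,z)g(z)$.

**Penalized Score:** For $t\in(0,1)$, let $W_t(z)=1+(bt-z)_+^2/b$. Let $\mathcal G_t(\lambda)$ be the set of $\lambda$-Lipschitz functions $g$ on $\{0,\dots,b\}$ such that
$$E_u[g+W_tg^2]\le\frac1{Rk}\qquad\text{for all }u\in[0,t]. \tag{1}$$
We measure the evidence against $\beta_{\max}\le t$ by
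$$S_t(\lambda)=\max_{g\in\mathcal G_t(\lambda)}\sum_{j,l}Kg(N_{jl}).$$
This is the value of a convex program. It is nonnegative, nonincreasing in $t$ and nondecreasing in $\lambda$. The smoothing $K$ and the weight $W_t$ keep the selection bias of this maximum bounded, however large $k$ is.

**Privatized Scan:** The routine $\mathrm{Scan}(a,\mathcal O,\lambda)$ takes a starting point $a$ and a finite set $\mathcal O$ of positive offsets. It draws $\xi_0\sim\mathrm{Lap}(6\lambda/\varepsilon)$ and visits the points $t\in(a+\mathcal O)\cap I$ in increasing order. At each point it draws a fresh $\xi_t\sim\mathrm{Lap}(12\lambda/\varepsilon)$, and it stops if
$$S_t(\lambda)+\xi_t\le\tau+1+\xi_0 .$$
It returns the last point passed without stopping, or $a$ if there is none.

**Algorithm 1** (Adaptive private lower limit).

1. Put $\rho=\sqrt{\log(2k/\eta)/(2n)}+3\log(1/\eta)/(n\varepsilon)$. With $\bar x_j$ the subgroup averages, compute
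$$L_0=\Big(\max_j\bar x_j+\mathrm{Lap}\big(3/(n\varepsilon)\big)-\rho\Big)_+ .$$
2. Put $Q_1=Bk^2$, $Q_2=B\log^2(2k)(1+\log_2Q_1)$, $\delta_0=2\rho/Q_1$, and
$$\lambda_i=\frac{\varepsilon}{24\log((Q_i+1)/\eta)},\qquad i=1,2 .$$
3. Compute $L_1=\mathrm{Scan}(L_0,\{i\delta_0:1\le i\le Q_1\},\lambda_1)$.
4. Return $L=\mathrm{Scan}(L_1,\{i2^l\delta_0:1\le i\le B\log^2(2k),\ 0\le l\le\log_2Q_1\},\lambda_2)$.

The indices $i$ and $l$ in Steps 3 and 4 are integers.

## 4 Application

### 4.1 Tied Subgroups

The benchmark can be bounded explicitly when several subgroups share the maximum.

**Proposition 1.** *Suppose that $s$ means equal $\beta_{\max}$ and the others are at most $\beta_{\max}-\Delta$, where $0<\Delta\le1$. Put $r_0=(ms)^{-1/2}+(m\lambda s)^{-1}$. There is an absolute constant $C$ such that*
$$\Delta\ge C\big(\sqrt{\log(2k)/m}+r_0\big)\quad\Longrightarrow\quad r^*(\beta;m,\lambda)\le Cr_0 .$$

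By Theorem 1 below, the excess of Algorithm 1 in this situation is
$$O\Big(\frac1{\sqrt{ns}}+\frac{\log\log(16k)}{n\varepsilon s}\Big).$$
The algorithm does not need to know $s$ or $\Delta$.

For comparison, $\sqrt n$ times the excess of the limit of Fu, Xiang and Guo converges to $\sigma(c_\alpha-\max_{j\le s}Z_j)$. Here $\sigma^2=\beta_{\max}(1-\beta_{\max})$, the $Z_j$ are independent standard normal variables, and $c_\alpha$ is the $1-\alpha$ quantile of their maximum. The median of this law has order $(\log s)^{-1/2}$. For fixed $\varepsilon$ and large $n$, the gain is therefore of order $\sqrt{s/\log s}$.

### 4.2 Bounded Outcomes

An outcome $x\in[0,1]$ may be replaced by an independent $\mathrm{Bernoulli}(x)$ draw. This preserves its mean and the privacy guarantee. All guarantees for Algorithm 1 therefore extend to arbitrary bounded outcomes, with $r^*$ computed for binary outcomes having the same means.

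## 5 Method for General Exponential Families

Now let $x_1,\dots,x_n$ be i.i.d. from a regular minimal exponential family. Finite sensitivity requires a bounded sufficient statistic, so we take $T(x)\in[0,1]^d$. The mean $\mu$ of $T$ ranges over an open set $\mathcal M$, and its covariance is $V(\mu)$.

Let $\beta(\mu)\in\mathbb R^k$ be continuously differentiable, with Jacobian $\dot\beta$ of rank $k$. Put $\Sigma=\dot\beta V\dot\beta^T$, and set $\beta(\cdot)=0$ outside $\mathcal M$. The following method pools the apparent maximizers. It then maximizes a bootstrap quantile over a confidence set, as in Berger and Boos (1994).

**Algorithm 2** (Pooled private parametric bootstrap).

1. Split the sample into parts of sizes $n_0=\lfloor n^{3/4}\rfloor$ and $n_1=n-n_0$. In each part, add $\mathrm{Lap}(d/\varepsilon)$ noise to each coordinate of $\sum T(x_i)$ and divide by the size. Call the results $\tilde\mu_0$ and $\tilde\mu_1$.
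2. Let $\hat{\mathcal H}=\{j:\beta_j(\tilde\mu_0)\ge\beta_{\max}(\tilde\mu_0)-n^{-1/8}\}$. Let $\hat w$ minimize $w^T\Sigma(\tilde\mu_0)w$ over probability vectors supported on $\hat{\mathcal H}$. If $\tilde\mu_0\notin\mathcal M$, use uniform weights.
3. Put $\ell=\log(3dn/\alpha)$ and
$$\mathcal C=\Big\{\mu'\in\mathcal M:\|\mu'-\tilde\mu_1\|_\infty\le\sqrt{\ell/(2n_1)}+d\ell/(n_1\varepsilon)\Big\}.$$
4. Let $c(\mu',w)$ be the $1-\alpha+\alpha/n$ quantile of $w^T\{\beta(\tilde\mu_1^*)-\beta(\mu')\}$, where $\tilde\mu_1^*$ has the law of $\tilde\mu_1$ under $\mu'$.
5. Return $L^{boot}=\hat w^T\beta(\tilde\mu_1)-\sup_{\mu'\in\mathcal C}c(\mu',\hat w)$, or $-\infty$ if $\mathcal C$ is empty.

## 6 Optimality Theory

Write $\ell_k=\log\log(16k)$. All proofs are in the Appendix.

**Theorem 1.** *There is a constant $C=C(\alpha,\kappa)$ such that the following hold in the subgroup model, for all $k\ge1$, $n\ge C$ and $\varepsilon>0$.*

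*(a) The limit $L$ of Algorithm 1 is $\varepsilon$-DP and honest at level $1-\alpha$.*

*(b) For every $\beta\in[0,1]^k$, with probability at least $1-\alpha$,*
$$\beta_{\max}-L\le C\Big(\sqrt{\frac{\log(2k)}n}+\frac1{n\varepsilon}\Big).$$

*(c) For $\beta\in[\kappa,1-\kappa]^k$, put $r^*=r^*\big(\beta;\lfloor n/C\rfloor,\varepsilon/(C\ell_k)\big)$. If $r^*<\kappa/4$, then*
$$P_\beta(\beta_{\max}-L\le2r^*)\ge1-\alpha .$$

If $r^*\ge\kappa/4$, the excess is trivially at most $4r^*/\kappa$. The probability in (c) is taken at the fixed vector $\beta$, so resampling enters only through the benchmark.

Adaptation thus costs only a constant factor in sample size. The next theorem shows that its cost in privacy budget has the right order.

**Theorem 2.** *For every $C_1\ge1$ there is $c>0$ with the following property. Let $k$ be sufficiently large, $n=k^5$ and $\varepsilon=k^{-4}$. For every $\varepsilon$-DP limit $L'$ that is honest at level $3/4$, some $\beta\in[1/4,3/4]^k$ satisfies*
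$$P_\beta\Big\{\beta_{\max}-L'\le C_1\,r^*\big(\beta;\lfloor n/C_1\rfloor,\varepsilon/(c\ell_k)\big)\Big\}<\frac34 .$$

For the model of Section 5, let $\mathcal H$ be the set of maximizing coordinates. Let $\sigma_*^2$ be the minimum of $w^T\Sigma(\mu)w$ over probability vectors supported on $\mathcal H$. Write $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

**Theorem 3.** *(a) The limit $L^{boot}$ is $\varepsilon$-DP and honest at level $1-\alpha$ for every $n\ge2$.*

*(b) For fixed $\mu$, if $n\to\infty$ and $\sqrt n\,\varepsilon\to\infty$, then*
$$\sqrt n(\beta_{\max}-L^{boot})/\sigma_*\Rightarrow N(z_{1-\alpha},1).$$
*In particular, the coverage tends to $1-\alpha$.*

*(c) Every sequence of limits $L'$ honest at level $1-\alpha$, private or not, satisfies*
$$\limsup_nP_\mu\{\sqrt n(\beta_{\max}-L')\le x\}\le\Phi(x/\sigma_*-z_{1-\alpha})\qquad\text{for all }x>0 .$$
*By (b), $L^{boot}$ attains this bound.*

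The two methods can be combined in the subgroup model. Run Algorithm 1 at level $1-\alpha_0$ and Algorithm 2 at level $1-\alpha+\alpha_0$, each with budget $\varepsilon/2$, and report the larger limit. The result is $\varepsilon$-DP and honest at level $1-\alpha$, where honesty extends to boundary values of $\beta$ by continuity. It satisfies Theorem 1(b) and (c) with a constant $C(\alpha_0,\kappa)$. At each fixed interior $\beta$, its asymptotic coverage is within $\alpha_0$ of $1-\alpha$. Letting $\alpha_0\to0$ slowly gives exact asymptotic coverage, with a constant that grows arbitrarily slowly.

## 7 Conclusion

One private lower limit for the best subgroup mean can be valid in finite samples and compete with an oracle at every configuration of gaps. The price is a constant factor in sample size and a factor $\log\log k$ in privacy budget, and the latter is necessary.

The oracle inequality assumes independent subgroups. For dependent coordinates, we prove finite-sample coverage but only pointwise asymptotic optimality. We also leave open the comparison with an oracle that sees a permutation of the means instead of a resample. The constants in Algorithm 1 are large, and we make no claim about its numerical performance.

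## Appendix A: Proof of Theorem 1

Lemma 1 bounds the score above $\beta_{\max}$. Lemmas 2 and 3 turn any successful oracle into a function that makes the score large. Lemma 4 allows the first scan to work with a smaller Lipschitz constant. In these lemmas, $c$ and $C$ denote positive constants depending only on $\kappa$.

We repeatedly use the following *one-flip coupling*. Take a uniformly arranged binary string with $z$ ones, and change a uniformly chosen zero to one. The result is a uniformly arranged string with $z+1$ ones.

### A.1 The Score Above the Maximum

**Lemma 1.** *If $t\in I$ and $\beta_{\max}\le t$, then $ES_t(\infty)\le C_0$, where $C_0$ depends only on $\kappa$.*

*Proof.* Put $F(z)=\sum_{j,l}K(N_{jl},z)$ and $f(z)=EF(z)$. We omit any $z$ with $f(z)=0$, since then $F(z)=0$ almost surely. Summing (1) over the $Rk$ batches gives $\sum_zf(g+W_tg^2)\le1$. Hence
$$\sum_zFg\le1+\sum_z\{(F-f)g-fW_tg^2\}\le1+\sum_z\frac{(F-f)^2}{4fW_t}.$$
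Let $Z,Z'$ be independent $\mathrm{Bin}(b,u)$ variables. Since $K(Z+Z',z)=P(Z=z\mid Z+Z')$,
$$EK(Z+Z',z)^2=P(Z=z)\,EK(z+Z',z).$$
The batches are independent, so $\operatorname{Var}F(z)\le f(z)\sup_{u\le t}EK(z+Z',z)$. Therefore
$$ES_t(\infty)\le1+\sum_z\frac{\sup_{u\le t}EK(z+Z',z)}{4W_t(z)}. \tag{2}$$

For $z\le b\kappa/4$, we have $W_t(z)\ge b\kappa^2/16$ and $K\le1$. These terms contribute at most $C$.

Now let $z>b\kappa/4$. By Hoeffding's inequality, $Z'\le b(1-\kappa/2)$ except with probability $e^{-b\kappa^2/2}$. On that event, either $|z-Z'|\ge b\kappa/8$, or both $z$ and $Z'$ lie in $[b\kappa/8,b(1-\kappa/8)]$.

Let $\mathrm{Ent}$ be the binary entropy in natural units. Stirling's formula gives
$$cb^{-1/2}\le\binom bze^{-b\,\mathrm{Ent}(z/b)}\le1,$$
and the upper bound improves to $Cb^{-1/2}$ on the interval just named. Since $\mathrm{Ent}''\le-4$, it follows that $K(z+Z',z)\le C\sqrt b\,e^{-(z-Z')^2/b}$ always. In the second case, the factor $\sqrt b$ improves to $b^{-1/2}$. In the first case, half of the exponent absorbs a factor $b$. Thus in both cases
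$$K(z+Z',z)\le Cb^{-1/2}e^{-(z-Z')^2/(2b)}.$$
Put $y=(z-bt)_+$. Splitting according to whether $Z'\le bt+y/2$ gives
$$EK(z+Z',z)\le Cb^{-1/2}e^{-y^2/(8b)}+e^{-b\kappa^2/2}.$$
The remaining part of the sum in (2) is therefore at most
$$\frac C{\sqrt b}\sum_z\frac{e^{-(z-bt)_+^2/(8b)}}{1+(bt-z)_+^2/b}+(b+1)e^{-b\kappa^2/2}\le C.\qquad\square$$

Set $\tau=C_0/\eta$ and $c_0=10^{-6}$. Call a function $g$ on $\{0,\dots,b\}$ *effective* if
$$\mu_g:=\sum_jE_{\beta_j}g\ge c_0\qquad\text{and}\qquad\sum_jE_{\beta_j}g^2\le\mu_g .$$
For such $g$, the sum $\sum_{j,l}Kg(N_{jl})$ has mean $R\mu_g$ and variance at most $R\mu_g$. Choose $R\ge c_0^{-1}\max\{2(\tau+2),4/\eta\}$. By Chebyshev's inequality,
$$P\{S_t(\lambda)\ge\tau+2\}\ge1-\eta\quad\text{if }\mathcal G_t(\lambda)\text{ contains an effective function.} \tag{3}$$

### A.2 From an Oracle to a Test Function

**Lemma 2.** *Let $\beta\in(0,1)^k$, $r>r^*(\beta;m,\lambda)$ and $t=\beta_{\max}-r>0$. There is a $\lambda$-Lipschitz function $\psi:\{0,\dots,m\}\to[-1,1]$ whose mean $h(u)=E_u\psi$ satisfies*
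$$H:=\sum_jh(\beta_j)\ge\frac1{256}+\sum_jE_{\beta_j}\psi^2,\qquad(u-t)h(u)\ge0\ \text{ on }[0,1].$$

*Proof. Step 1: duality.* Let $\Psi$ be the compact convex set of $\lambda$-Lipschitz functions from $\{0,\dots,m\}$ to $[-1,1]$. Let $f$ be the sum of the $k$ mass functions $\mathrm{Bin}(m,\beta_j)$. Let $\psi$ maximize $\sum_yf(\psi-\psi^2)$ over $\Psi$, subject to $E_u\psi\le0$ for $u\in[0,t]$. Call the maximum $J$. The zero function shows that $J\ge0$.

The constant $-1$ is strictly feasible, so Lagrange duality supplies a finite nonnegative measure $\nu$ on $[0,t]$ with $\int h\,d\nu=0$. Writing $f_\nu=\int\mathrm{Bin}(m,u)\,d\nu(u)$, the function $\psi$ also maximizes
$$\mathcal L(\chi)=\sum_y\{(f-f_\nu)\chi-f\chi^2\}$$
over all of $\Psi$, with value $J$.

*Step 2: $J\ge1/256$.* Let $p_0=f/k$. Let $p_1$ be $f_\nu$ normalized, or $\mathrm{Bin}(m,t)$ if $\nu=0$. Put $p_s=(1-s)p_0+sp_1$.

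Choose an oracle $L'$ with $P^*_\beta(L'>t)\ge1/2$. Let $\phi$ be the conditional probability that $L'>t$ given the $k$ subgroup counts. By privacy and the one-flip coupling, $\phi$ is Lipschitz in each count with constant $1-e^{-\lambda}\le\lambda$.

Let $\pi(s)=E\phi$ when the counts are i.i.d. from $p_s$. Then $\pi(0)\ge1/2$, and honesty gives $\pi(1)\le1/4$.

Fix $s<1$. Let $\chi_j$ be the conditional expectation of $\phi$ given the $j$th count, shifted to have mean zero under $p_1$. Let $e_j\in[-1,1]$ be its mean under $p_0$. Then $-\pi'(s)=\sum_je_j$. For $0<x\le1/2$ we have $x\chi_j\in\Psi$, so
$$kxe_j-kx^2(\operatorname{Var}_{p_0}\chi_j+e_j^2)=\mathcal L(x\chi_j)\le J .$$
It follows that
$$e_j\le\frac{2J}{kx}+2x\operatorname{Var}_{p_0}\chi_j .$$
This uses $xe_j^2\le e_j/2$ when $e_j\ge0$, and is trivial otherwise. By concavity of the variance and orthogonality of the coordinate projections,
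$$(1-s)\sum_j\operatorname{Var}_{p_0}\chi_j\le\sum_j\operatorname{Var}_{p_s}\chi_j\le\operatorname{Var}\phi\le\frac14 .$$
Taking $x=\sqrt{1-s}/8$ gives $-\pi'(s)\le(16J+1/16)/\sqrt{1-s}$. Integration yields $1/4\le32J+1/8$, which proves the first assertion.

*Step 3: the sign of $h$.* Since $J>0$, the polynomial $h$ is positive at some $\beta_j>t$. It is nonpositive on $[0,t]$, and $\nu$ is carried by its finitely many zeros. Let $a$ be the number of atoms of $\nu$ in $(0,t)$. Let $\iota\in\{0,1\}$ indicate whether $\nu$ has an atom at $t$.

A *run* is a maximal interval of integers on which $\psi$ has one strict sign. Setting $\psi$ to zero on a run keeps it in $\Psi$, so the contribution of each run to $\mathcal L(\psi)$ is nonnegative. Since $f>0$, each run contains a point where $f-f_\nu$ has the sign of $\psi$. The first run is negative, because $h\le0$ near zero.

If $\nu$ has an atom at zero, then $\psi(0)=h(0)=0$, so this atom affects no run. On the runs, $(f-f_\nu)(y)/\binom my$ therefore agrees with a finite exponential sum
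$$\mathcal E(y)=\sum_{u\in(0,1)}c_u\Big(\frac u{1-u}\Big)^y,$$
in which at most $a+\iota$ coefficients are negative.

Suppose that $\psi$ has at least $2(a+\iota)$ sign changes, ignoring zeros. Then $\mathcal E$ takes the signs $-,+,\dots,-$ at $2(a+\iota)+1$ increasing points. Add two terms with very small positive coefficients, one with a base below all the others and one with a base above them. The new sum keeps these signs and is positive near $\pm\infty$. It therefore has at least $2(a+\iota)+2$ real zeros. Its coefficients, ordered by base, change sign at most $2(a+\iota)$ times. This contradicts Descartes' rule of signs for exponential sums.

Hence $\psi$ has at most $2a+2\iota-1$ sign changes. Apply Descartes' rule to
$$h(u)=(1-u)^m\sum_y\binom my\psi(y)\Big(\frac u{1-u}\Big)^y .$$
It shows that $h$ has at most $2a+2\iota-1$ zeros in $(0,1)$, counted with multiplicity. The atoms in $(0,t)$ are at least double zeros, so $h$ has at least $2a+\iota$ zeros in $(0,t]$. Thus $\iota=1$ and there is no zero in $(t,1)$. Since $h$ is positive somewhere in $(t,1)$, it is positive throughout. $\square$

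### A.3 Localization

The sign property lets us discount subgroups far below $t$ without losing signal. Let $v_t(y)$ be $(y-Amt)/\sqrt{Am}+2$, clipped to $[0,1]$. Put $D_t(u)=Ev_t(Y')$ for $Y'\sim\mathrm{Bin}(Am,u)$. The function $D_t$ is nondecreasing, and
$$D_t(t)\ge3/4,\qquad D_t(u)\le\exp\{8-Am(t-u)_+^2\}. \tag{4}$$
The first bound is Chebyshev's inequality. The second follows from Hoeffding's inequality and $2(x-2)_+^2\ge x^2-8$ for $x\ge0$.

**Lemma 3.** *Let $t\in(0,1)$, and let $\chi:\{0,\dots,m\}\to[-1,1]$ be $\lambda$-Lipschitz. Suppose that $(u-t)E_u\chi\ge0$ on $[0,1]$, and that*
$$H_\chi:=\sum_jE_{\beta_j}\chi\ge\frac1{256},\qquad\sum_jD_t(\beta_j)E_{\beta_j}\chi^2\le H_\chi .$$
*Then $\mathcal G_t(\lambda)$ contains an effective function.*

*Proof.* Let $Y\sim\mathrm{Bin}(m,u)$ be independent of $Y'$, and put $Z=Y+Y'$. With $\theta=1/600$ and $\chi_0=\chi-\chi^2/2$, define
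$$g(z)=\theta\,E[\chi_0(Y)v_t(Y')\mid Z=z].$$
This does not depend on $u$. Note that $|\chi_0|\le\frac32|\chi|$ and that $\chi_0$ is $2\lambda$-Lipschitz. Given $Z=z$, the variables $Y$ and $Y'$ have means $z/(A+1)$ and $Az/(A+1)$, and variances at most $m/4$.

*The constraint (1).* Put $x=(bt-z)_+$. If $x\le8\sqrt b$, then $W_t(z)\le65$. Otherwise, $v_t(Y')>0$ requires $Y'$ to exceed its conditional mean by $x/2-2\sqrt b\ge x/4$. This has conditional probability at most $4b/x^2$. In both cases, $W_t(z)E[v_t(Y')\mid Z=z]\le65$. The conditional Cauchy–Schwarz inequality and independence now give
$$E_u[W_tg^2]\le147\,\theta^2D_t(u)E_u\chi^2,\qquad E_ug=\theta D_t(u)\big(E_u\chi-\tfrac12E_u\chi^2\big).$$
Thus $E_u[g+W_tg^2]\le0$ for $u\le t$.

*Effectiveness.* The sign assumption gives $(D_t(u)-D_t(t))E_u\chi\ge0$ for every $u$. By (4),
$$\mu_g\ge\theta\big(\tfrac34-\tfrac12\big)H_\chi\ge c_0,\qquad\sum_jE_{\beta_j}g^2\le147\,\theta^2H_\chi\le\mu_g .$$

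*The Lipschitz bound.* By continuity $E_t\chi=0$, so $|\chi(y)|\le\lambda(|y-mt|+\sqrt m)$. In the one-flip coupling, exactly one of $Y$ and $Y'$ increases. The value $v_t(Y')$ can change only on the event $\mathcal A=\{|Y'-Amt|\le3\sqrt{Am}\}$. Hence
$$|g(z+1)-g(z)|\le\theta\Big\{2\lambda+\frac3{2\sqrt{Am}}E\big[|\chi(Y)|1_{\mathcal A}\mid Z=z\big]\Big\}.$$
On $\mathcal A$, we have $|Y-mt|\le|Y-Y'/A|+3\sqrt m$. Also, $Y-Y'/A=(1+1/A)(Y-E[Y\mid Z])$ has conditional mean absolute value at most $\sqrt m$. The expectation in the display is therefore at most $5\lambda\sqrt m$. The increment of $g$ is at most $10\theta\lambda\le\lambda$. $\square$

### A.4 Trading Accuracy for Sensitivity

**Lemma 4.** *In the setting of Lemma 2, suppose that $\beta\in[\kappa,1-\kappa]^k$, $t\in I$ and $m\ge2$. For every $M\ge1$ there is*
$$0<\delta\le CMr\sqrt{\log(2Rk)}$$
*such that $\mathcal G_{t-\delta}(\lambda/M)$ contains an effective function, provided $t-\delta>0$.*

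*Proof.* Put $M_1=C'M$, where $C'\ge4$ is a large constant depending only on $\kappa$. Write $t'=t-\delta$, and let $\nabla$ denote the forward difference. We use
$$h'(u)=m\,E\,\nabla\psi\big(\mathrm{Bin}(m-1,u)\big),\qquad|h'(u)|\le\min\Big\{m\lambda,\sqrt{\frac m{u(1-u)}}\Big\}. \tag{5}$$
The last bound is the Cauchy–Schwarz inequality applied to the binomial score.

*Case 1: $M_1r>m^{-1/2}$.* Take $\delta=2M_1r\sqrt{\log(2Rk)}\ge4Mr$ and
$$g(z)=\min\big\{1,(\lambda/M)(z-bt+b\delta/2)_+\big\}.$$
Here $b\delta^2\ge8\log(2Rk)$, and $W_{t'}=1$ wherever $g\ne0$. For $u\le t'$, Hoeffding's inequality gives
$$E_u[g+W_{t'}g^2]\le2e^{-b\delta^2/2}\le1/(Rk).$$
If $\beta_j>t$, a $\mathrm{Bin}(b,\beta_j)$ variable is at least $b(t-\delta/4)$ with probability at least $1/2$. Hence
$$E_{\beta_j}g\ge\tfrac12\min(1,m\lambda r)\ge\tfrac12h(\beta_j),$$
where we used (5) and $h(t)=0$. Thus $\mu_g\ge H/2$. Since $g^2\le g$, the function $g$ is effective.

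*Case 2: $M_1r\le m^{-1/2}$.* Take $\delta=M_1r$. The function $w(u)=h(u)/(u-t)$ is a polynomial that is nonnegative on $[0,1]$. Let $\omega$ be the unique function on $\{0,\dots,m\}$ with $E_u\omega=w(u)$. Writing $q=u(1-u)$, we claim that
$$\|\omega\|_\infty\le C\sqrt m,\qquad\|\nabla\omega\|_\infty\le C\lambda\sqrt m,\qquad E_u\omega^2\le\frac{2m}q\,e^{2m(t-u)^2/q}E_u\psi^2 . \tag{6}$$

For the first two bounds, start from $m-1$ bits containing $y$ ones. Independently replace each bit, with probability $1-s$, by a $\mathrm{Bernoulli}(t)$ draw. Call the resulting sum $U_{s,y}$. Since $w(u)=\int_0^1h'(su+(1-s)t)\,ds$, the function
$$\omega_0(y)=m\int_0^1E\,\nabla\psi(U_{s,y})\,ds$$
has mean $w(u)$ under $\mathrm{Bin}(m-1,u)$. Its increment is $m\int_0^1s\,E\nabla^2\psi(U'_{s,y})\,ds$, where $U'_{s,y}$ is the sum of the other $m-2$ bits.

A sum $U$ of independent Bernoulli variables is unimodal, with largest point mass at most $C(1+\operatorname{Var}U)^{-1/2}$. Summation by parts therefore gives
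$$|E\nabla\phi(U)|\le C\|\phi\|_\infty(1+\operatorname{Var}U)^{-1/2}$$
for every function $\phi$. Each bit above has variance at least $(1-s)t(1-t)$, so both sums satisfy $1+\operatorname{Var}U\ge cm(1-s)$. Taking $\phi=\psi$ and $\phi=\nabla\psi$ proves the first two bounds for $\omega_0$. They pass to $\omega(y)=(y/m)\omega_0(y-1)+(1-y/m)\omega_0(y)$.

For the third bound, expand $h(x)=\sum_ia_i(x-u)^i$. For bits $X_1,\dots,X_m$, uniqueness of the symmetric unbiased estimator gives
$$\psi\Big(\sum_lX_l\Big)=\sum_ia_i\binom mi^{-1}\sum_{|S|=i}\prod_{l\in S}(X_l-u).$$
By orthogonality, $E_u\psi^2=\|a\|^2$, where $\|a\|^2=\sum_ia_i^2q^i/\binom mi$. The same identity holds for $\omega$ and the Taylor coefficients of $w$ at $u$, which are
$$\sum_{l\ge1}a_{i+l}(t-u)^{l-1}.$$
Since $\binom m{i+l}\le\binom mi\,m^l/l!$, shifting $a$ by $l$ places multiplies its norm by at most $(m/q)^{l/2}/\sqrt{l!}$. Put $x=|t-u|\sqrt{m/q}$. The triangle inequality and the Cauchy–Schwarz inequality with weights $2^{-l}$ give
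$$(E_u\omega^2)^{1/2}\le\sqrt{\frac mq}\,\|a\|\sum_{l\ge0}\frac{x^l}{\sqrt{l!}}\le\sqrt{\frac{2m}q}\,e^{x^2}\|a\| .$$
This proves (6).

Now put $\chi=(\psi+\delta\omega)/M_1$. Since $\delta\sqrt m\le1$, a sufficiently large $C'$ makes $\chi$ bounded by one and $(\lambda/M)$-Lipschitz. Its mean $(u-t')w(u)/M_1$ has the sign required at $t'$. Moreover,
$$H_\chi\ge r\sum_jw(\beta_j)\ge\sum_j(\beta_j-t)w(\beta_j)=H .$$
For $u\in[\kappa,\beta_{\max}]$, we have $q\ge\kappa/2$ and $m(t-u)^2\le2m(t'-u)_+^2+2$. As $A\ge8/\kappa$, (4) and (6) give $\delta^2D_{t'}(u)E_u\omega^2\le CE_u\psi^2$. Therefore, for large $C'$,
$$\sum_jD_{t'}(\beta_j)E_{\beta_j}\chi^2\le\frac C{M_1^2}\sum_jE_{\beta_j}\psi^2\le H\le H_\chi .$$
Lemma 3, applied at $t'$, finishes the proof. $\square$

### A.5 Completion of the Proof

Constants may now depend on $\alpha$ and $\kappa$, but not on $B$ until $B$ has been fixed. Take $n$ large enough that $m\ge2$.

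*Privacy.* Step 1 is $\varepsilon/3$-DP, since $\max_j\bar x_j$ has sensitivity $1/n$. By the one-flip coupling, $Kg$ is $\lambda$-Lipschitz whenever $g$ is. Hence $S_t(\lambda)$ has sensitivity at most $\lambda$, and each scan is $\varepsilon/3$-DP. Composition gives $\varepsilon$-DP.

*Coverage and (b).* With probability at least $1-5\eta$, the following statements hold together.

- We have $0\le\beta_{\max}-L_0\le2\rho$. By Hoeffding's inequality and the Laplace tail, this fails with probability at most $2\eta$.
- Every noise variable in the two scans is smaller than $1/2$ in absolute value. By the choice of $\lambda_i$, this fails with probability at most $2\eta$.
- We have $S_t(\infty)\le\tau$ for all $t\in I$ above $\beta_{\max}$. If such points exist, apply Lemma 1 at $\max(\beta_{\max},\kappa/2)$. By Markov's inequality and monotonicity, this fails with probability at most $\eta$.

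On this event, no scan passes a point above $\beta_{\max}$. Hence $L_0\le L_1\le L\le\beta_{\max}$, which proves (a) and (b). On the same event, if $S_t(\lambda_i)\ge\tau+2$, then scan $i$ passes all its grid points up to $t$.

*Part (c).* Take $r$ with $r^*(\beta;m,\lambda_2)<r<\kappa/4$, and put $t=\beta_{\max}-r$. Then $[t-r,t]\subset I$. Apply Lemma 2 with $\lambda=\lambda_2$. By (5),
$$1/256\le H\le kr\min(m\lambda_2,C\sqrt m).$$
Since $m\le n$ and $\lambda_2\le\varepsilon$, this gives $r\ge c\rho/k^2$. Thus $\delta_0\le r$ when $B$ is large.

Apply Lemma 4 with $M=\log((Q_1+1)/\eta)$, for which $\lambda_2/M\le\lambda_1$. Put $t'=t-\delta$. By Lemmas 3 and 4 and by (3), at a further cost of $2\eta$ in probability we may assume that
$$S_t(\lambda_2)\ge\tau+2,\qquad\text{and}\qquad S_{t'}(\lambda_1)\ge\tau+2\ \text{ if }t'>0 .$$

Consider the first scan. If $t'-r\ge\kappa/2$, then either $L_0\ge t'-r$ or the grid meets $[t'-r,t']$. In both cases $L_1\ge t'-r$. If instead $t'-r<\kappa/2$, then $\delta+2r>\kappa/2$, while $L_1\ge0$. So in all cases
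$$\beta_{\max}-L_1\le\frac2\kappa(\delta+2r)\le Cr\log\frac{Bk^2+1}\eta\,\sqrt{\log(2Rk)}\le\frac r4\,B\log^2(2k).$$
The last inequality holds for all $k$ once $B=B(\alpha,\kappa)$ is large. Fix such a $B$.

Consider the second scan. If $r\ge\rho$, then $\beta_{\max}-L\le2r$ already. Otherwise some allowed $l$ satisfies $r/2<2^l\delta_0\le r$. By the last display, the grid with this mesh reaches $\beta_{\max}$ before it is intersected with $I$. Hence either $L_1\ge t-r$ or this grid meets $[t-r,t]$. In both cases $L\ge t-r=\beta_{\max}-2r$.

The total failure probability is at most $7\eta=\alpha$. Let $r$ decrease to $r^*(\beta;m,\lambda_2)$. For large $C$, we have $m\ge\lfloor n/C\rfloor$ and $\lambda_2\ge\varepsilon/(C\ell_k)$. Since $r^*$ is nonincreasing in its last two arguments, (c) follows. $\square$

## Appendix B: Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Put $r=C_2r_0$ and $t=\beta_{\max}-r$. We choose $C_2$ large, and then $C$ much larger. If $t\le0$, the constant limit zero suffices, so assume that $t>0$.

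Let $m_1=\lfloor m/2\rfloor$ and $a=m_1\Delta/4$. The assumption makes $a/\sqrt m$ as large as needed, and it gives $m_1r\le a/2$ and $m_1\ge m/3$. Let $Y_j$ and $Y_j'$ be the counts in two disjoint sets of $m_1$ records from subgroup $j$.

Let $\phi(y)$ be $y-m_1\beta_{\max}$ clipped to $[-a,a]$. Let $v_j$ be $(Y_j'-m_1\beta_{\max})/a+3$ clipped to $[0,1]$. The statistic
$$U=\sum_jv_j\big\{\phi(Y_j)-E_t\phi-\sqrt{m/s}\big\}$$
has sensitivity at most 3. The oracle reports $t$ if $U+\mathrm{Lap}(3/\lambda)>\sqrt{ms}+9/\lambda$, and reports zero otherwise. This limit is $\lambda$-DP.

To check honesty, suppose that all true means are at most $t$. Condition on the $v_j$ and put $v=\sum_jv_j$. Then $U$ has mean at most $-v\sqrt{m/s}$ and variance at most $mv/8$. Hence
$$P(U>\sqrt{ms})\le\sup_{v\ge0}\frac{mv/8}{(v\sqrt{m/s}+\sqrt{ms})^2}\le\frac1{32}.$$
The noise exceeds $9/\lambda$ with probability $e^{-3}/2$. The oracle is therefore honest at level $3/4$.

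Under $P^*_\beta$, the number $s'$ of subgroups with mean $\beta_{\max}$ is $\mathrm{Bin}(k,s/k)$. It is at least $s/16$ with probability at least $1-1/e$. For $s\le16$ this follows from $P(s'=0)\le1/e$, and otherwise from Chebyshev's inequality. Condition on such a draw of the means.

With probability at least $1-ke^{-m_1\Delta^2/8}\ge0.99$, the $v_j$ are exactly the indicators of these $s'$ subgroups. On $[t,\beta_{\max}]$, the derivative of $u\mapsto E_u\phi$ is at least $m_1/2$, by the derivative formula in (5) and Chebyshev's inequality. The sum of the $s'$ corresponding terms in braces therefore has mean at least $s'mr/12$ and variance at most $s'm/8$. Also,
$$s'mr\ge\frac{C_2}{16}\Big(\sqrt{ms}+\frac1\lambda\Big),\qquad s'mr^2\ge\frac{C_2^2}{16}.$$
For large $C_2$, Chebyshev's inequality shows that the oracle reports $t$ with conditional probability at least $0.9$. Finally, $0.9(1-1/e)>1/2$. $\square$

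*Proof of Theorem 2.* Put $Q=\lfloor\log_4k\rfloor$ and $D=(\log Q)/5$. For $1\le i\le Q$, let $s_i=4^i$ and $\Delta_i=D/(n\varepsilon s_i)$. Let $\beta^{(i)}$ have $s_i$ coordinates equal to $1/2+\Delta_i$ and the rest equal to $1/2$. For large $k$, we have $k^{-2}\le\Delta_i\le1/4$.

Apply Proposition 1 with $m=\lfloor n/C_1\rfloor$ and $\lambda=\varepsilon/(c\ell_k)$. Here $\sqrt{\log(2k)/m}=o(k^{-2})$ and $\ell_k/D\to5$. Thus $r_0\le12C_1c\Delta_i$ for all $i$ when $k$ is large. For sufficiently small $c$, the proposition applies and gives
$$C_1r^*(\beta^{(i)};m,\lambda)\le\Delta_i/2 .$$

Suppose that the conclusion of the theorem fails at every $\beta^{(i)}$. By honesty, $L'$ then lies in
$$I_i=[1/2+\Delta_i/2,\ 1/2+\Delta_i]$$
with probability at least $1/2$ under $\beta^{(i)}$. These intervals are disjoint.

Couple the data under $\beta^{(i)}$ with data under $\beta^{(0)}=(1/2,\dots,1/2)$ so that the expected number of differing records is $ns_i\Delta_i=D/\varepsilon$. At most $4D/\varepsilon$ records differ with probability at least $3/4$. Group privacy gives
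$$P_{\beta^{(0)}}(L'\in I_i)\ge e^{-4D}\big(\tfrac12-\tfrac14\big).$$
Summing over $i$ yields $Q\le4Q^{4/5}$, which is false for large $k$. $\square$

## Appendix C: Proof of Theorem 3

(a) The two Laplace releases use disjoint records, and the remaining steps are post-processing. This proves privacy.

For coverage, condition on $\tilde\mu_0$. Hoeffding's inequality and the Laplace tail give $P(\mu\notin\mathcal C)\le3de^{-\ell}=\alpha/n$. By the definition of the quantile,
$$\hat w^T\{\beta(\tilde\mu_1)-\beta(\mu)\}\le c(\mu,\hat w)$$
with probability at least $1-\alpha+\alpha/n$. When this holds and $\mu\in\mathcal C$, we have $L^{boot}\le\hat w^T\beta(\mu)\le\beta_{\max}$.

(b) We have $\tilde\mu_0-\mu=O_P(n^{-3/8}+n^{-3/4}/\varepsilon)=o_P(n^{-1/8})$. Hence $\hat{\mathcal H}=\mathcal H$ with probability tending to one, and on that event $\hat w^T\beta(\mu)=\beta_{\max}$. Since $\Sigma$ is continuous and positive definite, $\hat w$ converges in probability to the unique minimizer $w_*$ defining $\sigma_*$.

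The noise in $\tilde\mu_1$ is $o_P(n^{-1/2})$. For deterministic sequences $\mu_n\to\mu$ and $w_n\to w_*$, the Lindeberg theorem and the delta method give
$$\sqrt n\,w_n^T\{\beta(\tilde\mu_1)-\beta(\mu_n)\}\Rightarrow N(0,\sigma_*^2)\quad\text{under }\mu_n .$$
Thus $\sqrt n\,c(\mu_n,w_n)\to\sigma_*z_{1-\alpha}$ along all such sequences. The set $\mathcal C$ contains $\mu$ with probability tending to one, and its diameter tends to zero. Therefore $\sqrt n\sup_{\mu'\in\mathcal C}c(\mu',\hat w)\to\sigma_*z_{1-\alpha}$ in probability. Slutsky's lemma proves (b).

(c) Fix $x'>x$ and put
$$\mu_n=\mu-\frac{x'}{\sigma_*^2\sqrt n}V\dot\beta^Tw_* .$$
Optimality of $w_*$ gives $(\Sigma w_*)_j\ge\sigma_*^2$ for every $j\in\mathcal H$. Hence $\beta_{\max}(\mu_n)<\beta_{\max}(\mu)-x/\sqrt n$ for large $n$. By honesty, the event $\{L'\ge\beta_{\max}(\mu)-x/\sqrt n\}$ has probability at most $\alpha$ under $\mu_n$.

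The exponential family is locally asymptotically normal, with information $V^{-1}$ for the mean parameter. The log-likelihood ratio between $\mu$ and $\mu_n$ therefore has limiting variance $(x'/\sigma_*)^2$. By the Neyman–Pearson lemma, the limiting probability of the event under $\mu$ is at most $\Phi(x'/\sigma_*-z_{1-\alpha})$. Letting $x'$ decrease to $x$ completes the proof. $\square$
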